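# Distributionally Robust Max Flow with Regional Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Ma, Orlin and Simchi-Levi (2020) compute the smallest expected max flow over all couplings of given single-arc capacity distributions. We extend their theorem to networks divided into arc-disjoint regions. The joint distribution of each region is known, or is known to lie in a polytope of distributions on finitely many listed scenarios. We identify a local condition, nestability, that decides how far the extension goes. If every region is nestable, a flow linear program gives the exact worst-case value, and a worst-case coupling can be found in polynomial time. If a fixed region with rational data is not nestable, then on networks made of its copies and single arcs the formula can fail, and the value is NP-hard to approximate within some constant factor. A known joint distribution is nestable if every two random arcs share a node and those with a common tail or head are comonotone. For regions without parallel arcs that may be attached at every node, this criterion is also necessary once capacities may be rescaled arc by arc. We also solve in polynomial time the case in which each region consists of arcs at one node, with finitely supported marginals and lower bounds on their correlations.

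## 1 Max Flow with Regionally Dependent Arc Capacities

Let $G=(N,A)$ be a loopless digraph with source $s$ and sink $t$, possibly with parallel arcs. For capacities $u\ge0$, the max flow value $Z(u)$ is the minimum of $u(\delta^+(S))$ over node sets $S$ containing $s$ but not $t$. Here $\delta^+(S)$ is the set of arcs leaving $S$, and $u(\cdot)$ denotes a sum over a set.

Suppose each capacity $\tilde u_a$ has a known distribution and an adversary chooses the coupling. The main theorem of Chen, Ma, Orlin and Simchi-Levi (2020) says that the smallest value of $\mathbb E[Z(\tilde u)]$ is the best value of

$$v-\sum_{a\in A}\mathbb E(x_a-\tilde u_a)^+ \tag{1.1}$$

over uncapacitated $s$-$t$ flows $x\ge0$ of value $v$. This model cannot use information about dependence. On a path of two arcs whose capacities are fair $0$-$1$ coins, it gives $0$. If the correlation of the coins is known to be at least $\rho\in[-1,1]$, the answer is $(1+\rho)/4$. We determine which local information of this kind can be added while keeping an exact and tractable formula.

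A *region* $B$ consists of

- a digraph $(N_B,A_B)$ with a nonempty set of *ports* $P_B\subseteq N_B$;
- a finite set of *scenarios* $U_B\subset\mathbb R_+^{A_B}$;
- a nonempty polytope $\mathcal D_B$ of probability distributions on $U_B$.

A network is *assembled* from regions if the sets $A_B$ partition $A$, and every node of $B$ that is $s$, is $t$, or belongs to another region is a port of $B$. Let $\Gamma$ be the set of distributions of $\tilde u$ under which the distribution of $\tilde u_B=(\tilde u_a)_{a\in A_B}$ lies in $\mathcal D_B$ for every $B$. Our object of study is

$$W=\inf_{\theta\in\Gamma}\mathbb E_{\tilde u\sim\theta}[Z(\tilde u)]. \tag{*}$$

In statements about computation the data are rational. Unless we say otherwise, the scenarios are listed and $\mathcal D_B$ is given by linear inequalities.

For $X\subseteq P_B$, the cost of separating $X$ from the other ports is

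$$f_B(u,X)=\min\{u(\delta^+(S)\cap A_B): S\subseteq N_B,\ S\cap P_B=X\}.$$

Thus $f_B\ge0$ and $f_B(u,\emptyset)=f_B(u,P_B)=0$. For $x\in\mathbb R_+^{A_B}$, let $\partial x$ be its vector of net outflows. Let $\mathcal K_B$ be the cone of such $x$ for which $\partial x$ vanishes off the ports. The *loss* of $x\in\mathcal K_B$ in scenario $u$ is

$$\ell_B(x,u)=\max_{X\subseteq P_B}\{\partial x(X)-f_B(u,X)\}.$$

By Lemma 2.2 below, this is the amount of flow that cannot be delivered between the ports after rerouting inside $B$. Let $R$ be the value of

$$\begin{aligned}\max_{x,v}\quad& v-\sum_B\ \max_{\mu\in\mathcal D_B}\mathbb E_{\mu}[\ell_B(x_B,\tilde u_B)]\\ \text{s.t.}\quad& x\ge0\text{ is an $s$-$t$ flow of value }v.\end{aligned}\tag{RegionFlow}$$

A region consisting of one arc, with both ends as ports, has loss $(x_a-u_a)^+$. So (1.1) is a special case.

A *plan* for $B$ is a joint distribution of a scenario $\tilde u$ and a set $\tilde X\subseteq P_B$ in which the distribution of $\tilde u$ lies in $\mathcal D_B$. Its *cost* is $\mathbb E f_B(\tilde u,\tilde X)$. Its *profile* is the vector $\pi$ given by $\pi_i=\Pr(i\in\tilde X)$. The plan is *nested* if the possible values of $\tilde X$ form a chain under inclusion. Let $g_B(\pi)$ be the least cost of a plan with profile $\pi$, and let $q_B(\pi)$ be the least cost of a nested one. We call $B$ **nestable** if $g_B=q_B$ on $[0,1]^{P_B}$.

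Our main result is the following dichotomy.

**Theorem 1.1.**

*(a) For every network, $R\le W$. If all regions are nestable, then $W=R$, and this value and a worst-case coupling can be computed in polynomial time.*

*(b) Fix a region $B$ with rational data that is not nestable. Consider networks assembled from copies of $B$ and single arcs whose known distributions have at most two values. One such network has $R<W$. Moreover, for some $\varepsilon>0$ depending only on $B$, it is NP-hard to approximate $W$ on these networks within a factor $1+\varepsilon$.*

Part (a) puts no bound on the size of a region or on its number of ports. In part (b), the capacities and probabilities of $B$ never change, and the single-arc distributions come from a finite list depending only on $B$.

The condition becomes explicit for known joint distributions. Call a region *plain* if it has no parallel arcs, all its nodes are ports, and $\mathcal D_B=\{\mu_B\}$. An arc is *random* if its capacity is not almost surely constant. Arcs $a,a'$ are *comonotone* if no two points $u,u'$ in the support of $\mu_B$ have $u_a<u'_a$ and $u_{a'}>u'_{a'}$. Two random arcs of a region *conflict* if either

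- they have no common endpoint, or
- they have the same tail or the same head, and are not comonotone.

**Theorem 1.2.**

*(a) A plain region without conflicts is nestable. For networks assembled from such regions, $W=R$ holds even if the $\mu_B$ are arbitrary Borel distributions on $\mathbb R_+^{A_B}$, with a supremum over $x$ in (RegionFlow).*

*(b) A plain region with finite support and a conflict is not nestable after each arc's capacity is multiplied by a suitable positive rational number. If the region has two arcs, no rescaling is needed.*

Single arcs have no conflicts, so part (a) contains the theorem of Chen, Ma, Orlin and Simchi-Levi. It also allows any joint distribution on two consecutive arcs. In contrast, regions made of two independent fair-coin arcs from one node to two others already make the problem NP-hard.

For a larger example, suppose each region is a plain star: all its arcs meet one center. Suppose its entering arcs are comonotone and its leaving arcs are comonotone, with any known dependence between the two groups. The formula then reads

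$$W=\sup_{x,v}\Bigg(v-\sum_B\mathbb E\max\Big\{\sum_{a\in A_B\text{ entering}}(x_a-\tilde u_a)^+,\ \sum_{a\in A_B\text{ leaving}}(x_a-\tilde u_a)^+\Big\}\Bigg). \tag{1.2}$$

Our last result concerns partial information. A *hub* is a region whose arcs all meet one node and whose nodes are all ports. Each arc $a$ has a given marginal with support $u_a^1<\dots<u_a^{m_a}$. For $e=(a,k)$, write $E_e=\{\tilde u_a\ge u_a^k\}$. The set $\mathcal D_B$, assumed nonempty, consists of the couplings of these marginals that satisfy a list of constraints

$$\sum_J c_J\Pr\Big(\bigcap_{e\in J}E_e\Big)\ge\sigma,\qquad c_J\ge0. \tag{1.3}$$

Each sum runs over listed nonempty sets $J$. With $u_a^0=0$ and $\Delta_{a,k}=u_a^k-u_a^{k-1}$, we have $\tilde u_a=\sum_k\Delta_{a,k}\mathbb 1_{E_{a,k}}$. Hence (1.3) includes arbitrary lower bounds on pairwise covariances.

**Theorem 1.3.** *Every hub is nestable. For a network assembled from hubs, $W$ and a worst-case coupling can be computed in time polynomial in the size of the graph, the marginals and the constraints (1.3), without listing joint scenarios.*

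Bounds from univariate marginals go back to Meilijson and Nadas (1979) and, for flows, to Weiss (1986). Chen et al. (2022) give a general treatment. Doan and Natarajan (2012) study nonoverlapping multivariate marginals, and solve the longest path case in which a block consists of the arcs entering a node. A path uses at most one arc of such a block, while a cut may use many. By Theorems 1.1 and 1.2, the same blocks are hard for max flow.

Constraints of the type (1.3) come from Natarajan, Padmanabhan and Ramachandra (2023). They treat the maximum of a list of affine functions under lower bounds on supermodular moments. Here there are exponentially many cuts, and the location of the constraints matters: perfect correlation between node-disjoint arcs is already hard.

Altschuler and Boix-Adserà (2021) prove hardness of multimarginal transport by reductions that vary the marginals, whereas Theorem 1.1(b) holds for each fixed region. The form of our dichotomy, an exact linear program or a reduction from Max-Cut, follows that of Thapper and Živný (2016) for finite-valued constraint satisfaction. Their theorem does not apply directly, because the cost of a region is a nonlinear function of the distribution of the cut. We take the rounding of potentials to nested cuts from Chen, Ma, Orlin and Simchi-Levi (2020), and we use uncrossing as in Lovász (1983).

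## 2 Recovering the Worst-Case Coupling of Nestable Regions

This section proves Theorem 1.1(a). Let $P=\{s,t\}\cup\bigcup_BP_B$. From now on a *cut* is a set $S\subseteq P$ with $s\in S$ and $t\notin S$. Minimizing separately over the non-port nodes of each region gives

$$Z(u)=\min_S\sum_Bf_B(u_B,S\cap P_B). \tag{2.1}$$

### 2.1 Distributions over Cuts

Given a random cut $\tilde S$, define the *contribution* of $B$ as the least cost of a plan in which $\tilde X$ is distributed as $\tilde S\cap P_B$.

**Lemma 2.1.** *$W$ is the minimum, over random cuts, of the sum of the contributions.*

*Proof.* Given $\theta\in\Gamma$, let $\tilde S$ attain the minimum in (2.1) for $\tilde u\sim\theta$. The pairs $(\tilde u_B,\tilde S\cap P_B)$ are plans of total cost $\mathbb E_\theta Z(\tilde u)$.

Conversely, take a random cut and plans attaining its contributions. Draw $\tilde S$, and then draw each $\tilde u_B$ from its plan conditioned on $\tilde X=\tilde S\cap P_B$. The resulting distribution is in $\Gamma$. By (2.1), its expected max flow is at most the total cost of the plans. ∎

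Throughout, $\tau$ is uniform on $[0,1)$. In a nested plan with profile $\pi$, the set $\tilde X$ is distributed as

$$\{i:\pi_i>\tau\}. \tag{2.2}$$

To see this, lay out the sets of the chain along $[0,1)$ from largest to smallest, each on an interval whose length is its probability. Port $i$ then occupies exactly $[0,\pi_i)$.

### 2.2 A Lagrangian

We need the following form of the feasibility theorem of Gale (1957).

**Lemma 2.2.** *Let $b\in\mathbb R^{P_B}$ satisfy $b(P_B)=0$, and extend it by zero to $N_B$. Then*

$$\max_{X\subseteq P_B}\{b(X)-f_B(u,X)\}=\min_{0\le w\le u}\ \sum_{i\in N_B}\big(b_i-(\partial w)_i\big)^+ .$$

*If this number is zero, then $b=\partial w$ for some $w\in\mathcal K_B$ with $w\le u$.*

*Proof.* The left side equals $\max_{S\subseteq N_B}\{b(S)-u(\delta^+(S)\cap A_B)\}$. It is at most the right side because $\partial w(S)\le u(\delta^+(S)\cap A_B)$.

For the reverse inequality, join a new source to each $i$ with capacity $b_i^+$, and join each $i$ to a new sink with capacity $(-b_i)^+$. The cut determined by $S$ has capacity $\sum_i b_i^+-b(S)+u(\delta^+(S)\cap A_B)$. The restriction of a max flow to $A_B$ therefore attains equality.

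Finally, the entries of $b-\partial w$ sum to zero. If none is positive, they all vanish. ∎

For $b\in\mathbb R^{P_B}$, put

$$\Lambda_B(b)=\max_{\mu\in\mathcal D_B}\mathbb E_\mu\max_{X\subseteq P_B}\{b(X)-f_B(\tilde u,X)\}.$$

This is the maximum of $\mathbb E[b(\tilde X)-f_B(\tilde u,\tilde X)]$ over all plans. Hence

$$\Lambda_B(b)=\max_{\pi\in[0,1]^{P_B}}\{b\cdot\pi-g_B(\pi)\}. \tag{2.3}$$

Plans form a polytope on which cost and profile are linear. So $g_B$ is convex, piecewise linear and continuous on the cube.

The objective of (RegionFlow) is $v-\sum_B\Lambda_B(\partial x_B)$. For a feasible $x$ and any cut $S$, we have $v=\sum_B\partial x_B(S\cap P_B)$. By (2.1),

$$Z(u)\ge v-\sum_B\ell_B(x_B,u_B)\quad\text{for every }u.$$

Taking expectations proves $R\le W$. This argument does not need finite support.

The problem (RegionFlow) is a linear program of polynomial size. Indeed, Lemma 2.2 expresses $z_u\ge\ell_B(x_B,u)$ by polynomially many linear constraints for each scenario $u$. We then replace $\max_{\mu\in\mathcal D_B}\sum_u\mu(u)z_u$ by its linear programming dual. The program is feasible and is bounded by $W$.

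Keep the constraints $x_B\in\mathcal K_B$, and dualize flow conservation on $P\setminus\{s,t\}$. For $\pi\in\mathbb R^P$ with $\pi_s=1$ and $\pi_t=0$, the Lagrangian is

$$L(x,\pi)=\sum_B\big(\partial x_B\cdot\pi_B-\Lambda_B(\partial x_B)\big),$$

where $\pi_B$ is the restriction of $\pi$ to $P_B$. By linear programming duality, we can compute in polynomial time a vector $\pi^*$ with $\pi^*_s=1$, $\pi^*_t=0$ and

$$R=\sum_B\ \sup_{x\in\mathcal K_B}\{\partial x\cdot\pi_B^*-\Lambda_B(\partial x)\}. \tag{2.4}$$

### 2.3 Connecting Potentials and Nested Plans

Write $\bar\pi$ for the coordinatewise truncation of $\pi$ to $[0,1]$. The next lemma is where nestability is used.

**Lemma 2.3.** *If $B$ is nestable, then for every $\pi\in\mathbb R^{P_B}$,*

$$\sup_{x\in\mathcal K_B}\{\partial x\cdot\pi-\Lambda_B(\partial x)\}\ge q_B(\bar\pi).$$

*Proof.* Number the ports so that $\pi_1\ge\dots\ge\pi_k$. Take any $\rho$ with $1>\rho_1>\dots>\rho_k>0$, and let $b$ be a subgradient of $g_B$ at $\rho$. By (2.3), $\Lambda_B(b)=b\cdot\rho-g_B(\rho)$.

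There is a nested plan with profile $\rho$ and cost $g_B(\rho)$. For this plan,

$$\mathbb E[b(\tilde X)-f_B(\tilde u,\tilde X)]=\Lambda_B(b)\ge\mathbb E\max_X\{b(X)-f_B(\tilde u,X)\}.$$

Thus $\tilde X$ almost surely maximizes $b(X)-f_B(\tilde u,X)$. By (2.2), each set $X_r=\{1,\dots,r\}$ with $0\le r\le k$ has positive probability. So each $X_r$ is a maximizer for some scenario $u^r$.

Comparing $X_r$ with $\emptyset$ gives $b(X_r)\ge0$. The case $r=0$ gives $b(X)\le f_B(u^0,X)$ for all $X$. Together these imply $b(P_B)=0$. By Lemma 2.2, $b=\partial x$ for some $x\in\mathcal K_B$ with $x\le u^0$. In particular, $b$ is bounded independently of $\rho$.

Summation by parts gives

$$b\cdot\pi=\sum_{r=1}^{k-1}(\pi_r-\pi_{r+1})\,b(X_r)\ge\sum_{r=1}^{k-1}(\bar\pi_r-\bar\pi_{r+1})\,b(X_r)=b\cdot\bar\pi .$$

The supremum in the lemma is therefore at least

$$b\cdot\bar\pi-\Lambda_B(b)=g_B(\rho)+b\cdot(\bar\pi-\rho).$$

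As $\rho\to\bar\pi$, this tends to $g_B(\bar\pi)=q_B(\bar\pi)$. ∎

*Proof of Theorem 1.1(a).* Let $\Pi=\{\pi\in[0,1]^P:\pi_s=1,\ \pi_t=0\}$. For $\pi\in\Pi$, the set (2.2) is a random cut with contributions $q_B(\pi_B)$. Lemma 2.1 gives $W\le\sum_Bq_B(\pi_B)$. On the other hand, (2.4) and Lemma 2.3 give $\sum_Bq_B(\bar\pi^*_B)\le R\le W$. Hence

$$W=R=\min_{\pi\in\Pi}\sum_Bq_B(\pi_B), \tag{2.5}$$

and $\bar\pi^*$ attains the minimum.

For each $B$, find a cheapest nested plan with profile $\bar\pi_B^*$. By (2.2), this is a linear program in at most $(|P_B|+1)|U_B|$ variables. Take each interval of $\tau$ on which $\{i\in P_B:\bar\pi_i^*>\tau\}$ is constant, and divide it among the scenarios in the proportions given by the plan.

All capacities are now step functions of the same variable $\tau$. Their joint distribution lies in $\Gamma$ and has at most $\sum_B(|P_B|+1)|U_B|$ atoms. By (2.1), its expected max flow is at most $\sum_Bq_B(\bar\pi_B^*)=W$. ∎

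## 3 Hardness for Every Region That Is Not Nestable

This section proves Theorem 1.1(b). Fix a rational region $B$ that is not nestable.

The function $q_B$ is continuous. Indeed, the distribution of (2.2) is continuous in $\pi$, and changing the distribution of $\tilde X$ by $\eta$ in total variation changes the least cost by at most $\eta\max f_B$. We can therefore fix a rational profile $\pi$ with $g_B(\pi)<q_B(\pi)$. Number the ports so that $\pi_1\ge\dots\ge\pi_k$.

### 3.1 Control Arcs

Let $M$ be a large integer. The *control arc* $[i,j;p]$ is a single arc from $i$ to $j$ whose capacity is $0$ with probability $p$ and $M$ otherwise. For a random cut $\tilde S$, its contribution is

$$M\big(\Pr(i\in\tilde S,\ j\notin\tilde S)-p\big)^+. \tag{3.1}$$

Let $I$ be a set of pairs of ports $(j,i)$ with $i<j$. Define the *violation* of a plan by

$$\operatorname{viol}_I=\sum_{h\in P_B}|\Pr(h\in\tilde X)-\pi_h|+\sum_{(j,i)\in I}\Pr(j\in\tilde X,\ i\notin\tilde X).$$

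Nested plans with profile $\pi$ have violation zero. If $I$ contains all pairs, they are the only such plans.

The *gadget* $B(I)$ consists of a copy of $B$ not containing $s$ or $t$, the arcs $[s,h;1-\pi_h]$ and $[h,t;\pi_h]$ for each port $h$, and the arcs $[j,i;0]$ for $(j,i)\in I$. By (3.1), its control arcs contribute exactly $M\operatorname{viol}_I$.

For any linear function $\Phi$ of the plan and all sufficiently large $M$,

$$\min_{\text{plans}}\{\Phi+M\operatorname{viol}_I\}=\min\{\Phi:\operatorname{viol}_I=0\}. \tag{3.2}$$

This holds because $\operatorname{viol}_I$ is a sum of absolute residuals of linear equations. It suffices that $M$ be at least the absolute value of each multiplier of these equations in an optimal dual solution of the right side.

We can now show that the formula fails. Let the network be $B(I)$, where $I$ contains all pairs. For large $M$, Lemma 2.1 and (3.2) give $W=q_B(\pi)$. Extend $\pi$ by $\pi_s=1$ and $\pi_t=0$. For a feasible flow $x$, the objective of (RegionFlow) equals $L(x,\pi)$. By (2.3), this is at most the sum of the functions $g$ of all regions at $\pi$. Each control arc has $g=0$ at $\pi$, as the random cut (2.2) shows. Therefore

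$$R\le g_B(\pi)<q_B(\pi)=W.$$

### 3.2 Isolating One Crossing

A cheap non-nested plan may violate the order of many ports at once. We first reduce the saving to a single pair.

**Lemma 3.1.** *There are a set $I$, ports $i<j$, positive rationals $\varphi_0,c,\omega$ and an integer $M\ge c$ with the following properties.*

*(i) Every plan satisfies $\ \mathrm{cost}+M\operatorname{viol}_I\ge\varphi_0-c\Pr(j\in\tilde X,\ i\notin\tilde X)$.*

*(ii) For each $d\in\{0,\omega\}$, some plan has $\operatorname{viol}_I=0$, $\Pr(j\in\tilde X,\ i\notin\tilde X)=d$ and cost $\varphi_0-cd$.*

*Proof.* Starting from $I=\emptyset$, add the pairs one at a time. The least cost subject to $\operatorname{viol}_I=0$ rises from $g_B(\pi)$ to $q_B(\pi)$. Choose a step at which it rises strictly. Let $(j,i)$ be the pair added, and let $I$ be the set before that step. For $d\in[0,1]$, define

$$\varphi(d)=\min\{\mathrm{cost}:\operatorname{viol}_I=0,\ \Pr(j\in\tilde X,\ i\notin\tilde X)\le d\}.$$

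This is a nonnegative convex piecewise linear function with rational data, and $\varphi(1)<\varphi(0)=:\varphi_0$. So there are rationals $c,\omega>0$ such that $\varphi(d)\ge\varphi_0-cd$ everywhere, with equality on $[0,\omega]$.

A plan attaining $\varphi(\omega)$ has $\Pr(j\in\tilde X,\ i\notin\tilde X)=\omega$, since $\varphi$ is strictly decreasing on $[0,\omega]$. Together with a plan attaining $\varphi(0)$, this proves (ii). For (i), apply (3.2) to $\Phi=\mathrm{cost}+c\Pr(j\in\tilde X,\ i\notin\tilde X)$. ∎

The plan with $d=\omega$ shows that

$$\omega\le\pi_j\le\pi_i\le1-\omega. \tag{3.3}$$

### 3.3 A Reduction from Max-Cut

Let $H$ be an undirected graph with $m\ge1$ edges and no isolated vertices. Let $\kappa$ be the size of its maximum cut.

Start the network with the vertices of $H$ and four more nodes $s,t,r^+,r^-$. For each of the $2m$ ordered pairs $(y,z)$ of adjacent vertices, add a gadget $B(I)$ from Lemma 3.1. In its copy of $B$, port $j$ is the node $y$ and all other nodes are new. Call its port $i$ by the name $i_{yz}$. For this pair, also add the four control arcs

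$$[z,i_{yz};0],\qquad[y,r^+;0],\qquad[r^-,z;0],\qquad[r^+,r^-;2\omega]. \tag{3.4}$$

By (3.3), $2\omega\le1$. The network has size $O(m)$, and its numerical data depend only on $B$.

**Lemma 3.2.** *This network has $W=2m\varphi_0-2c\omega\kappa$.*

*Proof.* We use Lemma 2.1 in both directions.

*Lower bound.* Take any random cut $\tilde S$, and let $F$ be the event that $r^+\in\tilde S$ and $r^-\notin\tilde S$. Suppose $y\in\tilde S$, $i_{yz}\notin\tilde S$, and none of the first three arcs in (3.4) leaves $\tilde S$. Then $z\notin\tilde S$ and $F$ occurs. By Lemma 3.1(i), (3.1) and $M\ge c$, the regions added for $(y,z)$ contribute at least

$$\varphi_0-c\Pr(F,\ y\in\tilde S,\ z\notin\tilde S)+M(\Pr(F)-2\omega)^+.$$

In every outcome, at most $\kappa$ ordered adjacent pairs have $y\in\tilde S$ and $z\notin\tilde S$. The total contribution is therefore at least

$$2m\varphi_0-c\kappa\Pr(F)+2mM(\Pr(F)-2\omega)^+\ \ge\ 2m\varphi_0-2c\omega\kappa .$$

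*Upper bound.* Let $(T,T')$ be a maximum cut of $H$. Among $r^+$, $r^-$ and the vertices of $H$, choose the members of $\tilde S$ as follows. The probabilities are nonnegative by (3.3).

| Members | Probability |
|---|---|
| all | $\pi_j-\omega$ |
| $T\cup\{r^+\}$ | $\omega$ |
| $T'\cup\{r^+\}$ | $\omega$ |
| none | $1-\pi_j-\omega$ |

Each vertex of $H$ lies in $\tilde S$ with probability $\pi_j$. The last three arcs in (3.4) contribute nothing.

Fix $(y,z)$ and let $d=\Pr(y\in\tilde S,\ z\notin\tilde S)$. Then $d=\omega$ if the edge crosses $(T,T')$, and $d=0$ otherwise. Put $i_{yz}$ in $\tilde S$ whenever $z\in\tilde S$. Also put it in $\tilde S$ on a part of the event $\{y,z\notin\tilde S\}$ of probability $\pi_i-\pi_j$. This is possible, since that event has probability $1-\pi_j-d\ge\pi_i-\pi_j$. The first arc in (3.4) then contributes nothing, and

$$\Pr(y\in\tilde S)=\pi_j,\qquad\Pr(i_{yz}\in\tilde S)=\pi_i,\qquad\Pr(y\in\tilde S,\ i_{yz}\notin\tilde S)=d.$$

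These three numbers determine the joint distribution of the two indicators. It therefore agrees with that of ports $j,i$ in the plan of Lemma 3.1(ii). Draw the remaining ports of this copy from that plan, conditioned on the two indicators. The gadget then contributes at most $\varphi_0-cd$.

These choices involve only nodes private to the pair $(y,z)$, so we can make them for all pairs together. Exactly $2\kappa$ ordered pairs have $d=\omega$, which gives the bound. ∎

*Proof of Theorem 1.1(b).* Section 3.1 gave a network with $R<W$. Since $\kappa\ge m/2$, Lemma 3.2 gives $W\le4\varphi_0\kappa$. An estimate of $W$ with relative error $\varepsilon$ thus yields an estimate of $\kappa$ with relative error at most $2\varphi_0\varepsilon/(c\omega)$. There is an absolute constant $\eta>0$ for which estimating $\kappa$ with relative error $\eta$ is NP-hard (Papadimitriou and Yannakakis (1991), Arora et al. (1998)). Take $\varepsilon=\eta c\omega/(2\varphi_0)$. ∎

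## 4 Identifying the Nestable Regions

### 4.1 Known Distributions without Conflicts

In a plain region, $f_B(u,X)$ is the total capacity of the arcs of $B$ that leave $X$. We abbreviate it to $f(u,X)$.

**Lemma 4.1.** *Let $u,u'$ be in the support of a plain region without conflicts. For all node sets $X,Y$, at least one of*

$$f(u,X\cap Y)+f(u',X\cup Y)\qquad\text{and}\qquad f(u',X\cap Y)+f(u,X\cup Y)$$

*is at most $f(u,X)+f(u',Y)$.*

*Proof.* Put $K=X\cap Y$, $X'=X\setminus Y$, $Y'=Y\setminus X$ and $O=N_B\setminus(X\cup Y)$. Let $d=u-u'$, and let $d(S,S')$ be its sum over the arcs from $S$ to $S'$. Comparing arc by arc, the two expressions exceed $f(u,X)+f(u',Y)$ by at most

$$d(K,X')-d(X',O)\qquad\text{and}\qquad d(Y',O)-d(K,Y'),$$

respectively. Suppose both numbers are positive. Then there are

- an arc $a$ from $K$ to $X'$ with $d_a>0$, or from $X'$ to $O$ with $d_a<0$; and
- an arc $a'$ from $K$ to $Y'$ with $d_{a'}<0$, or from $Y'$ to $O$ with $d_{a'}>0$.

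Both arcs are random. A common endpoint can only be a common tail in $K$ or a common head in $O$. In either case $d_a$ and $d_{a'}$ have opposite signs, so the arcs are not comonotone. Hence $a$ and $a'$ conflict, a contradiction. ∎

*Proof of Theorem 1.2(a).* First let the support be finite. Among the cheapest plans with a given profile, take one that maximizes $\mathbb E|\tilde X|^2$. Suppose it gives positive mass to $(u,X)$ and $(u',Y)$ with $X,Y$ incomparable. Move equal small masses from these two pairs to the two pairs supplied by Lemma 4.1. The scenario distribution and the profile are unchanged, the cost does not rise, and $\mathbb E|\tilde X|^2$ strictly rises. This is impossible, so the plan is nested and the region is nestable.

Now let the $\mu_B$ be arbitrary. We already know that $R\le W$. Round the capacities down by

$$u^{(n)}_a=\min\{n,\,2^{-n}\lfloor2^nu_a\rfloor\}.$$

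This map is nondecreasing, so it creates no conflict. Let $W_n$ and $R_n$ be the values for the rounded network. Since losses are nonincreasing in $u$, the finite case gives $W_n=R_n\le R$.

Draw rounded capacities from a worst-case coupling, and then draw each $\tilde u_B$ from $\mu_B$ conditioned on its rounded value. This gives $\theta_n\in\Gamma$ with $\mathbb E_{\theta_n}Z(\tilde u^{(n)})=W_n$. The set $\Gamma$ is tight and weakly closed, so a subsequence converges to some $\theta\in\Gamma$.

Let $u\wedge k$ denote $u$ capped at $k$ in each coordinate. For $n\ge k$,

$$R\ge W_n\ge\mathbb E_{\theta_n}Z(\tilde u\wedge k)-|A|2^{-n}.$$

The function $Z(u\wedge k)$ is bounded and continuous, so $R\ge\mathbb E_\theta Z(\tilde u\wedge k)$. Monotone convergence as $k\to\infty$ gives $R\ge\mathbb E_\theta Z(\tilde u)\ge W$. ∎

To derive (1.2), consider a plain star with center $h$, and give missing arcs zero flow and capacity. Treating the cases $h\notin X$ and $h\in X$ separately gives

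$$\ell_B(x,u)=\max\Big\{\sum_i(x_{ih}-x_{hi}-u_{ih})^+,\ \sum_j(x_{hj}-x_{jh}-u_{hj})^+\Big\}.$$

This is at most the loss used in (1.2). The two agree after opposite flows on antiparallel arcs of the star are cancelled, which does not change $\partial x$. So the two suprema are equal.

### 4.2 Known Distributions with a Conflict

*Proof of Theorem 1.2(b).* We start with an observation about one arc $a$. Let $D=\{\tilde u_a\le\gamma\}$ for some $\gamma\ge0$, and let $C$ be the event that $a$ leaves $\tilde X$. Suppose the profile at the tail of $a$ exceeds the profile at its head by $\Pr(D)$. Then $\Pr(C)\ge\Pr(D)$, and

$$\mathbb E[\tilde u_a\mathbb 1_C]-\mathbb E[\tilde u_a\mathbb 1_D]=\mathbb E[(\tilde u_a-\gamma)(\mathbb 1_C-\mathbb 1_D)]+\gamma\big(\Pr(C)-\Pr(D)\big)\ge0.$$

The integrand on the right is nonnegative, and it is positive on $C\setminus D$. So equality forces $C=D$ almost surely.

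Let the region consist of two conflicting arcs $a,a'$. We will choose events $D,D'$ of the above form, and a plan in which $a$ and $a'$ leave $\tilde X$ exactly on $D$ and $D'$ and never enter $\tilde X$. The observation applies to the profile $\pi$ of this plan. Thus $g_B(\pi)<q_B(\pi)$ unless some nested plan with profile $\pi$ also cuts the arcs exactly on $D$ and $D'$.

*Common tail or head.* Take support points with $u_a<u'_a$ and $u_{a'}>u'_{a'}$. Let $D=\{\tilde u_a\le u_a\}$ and $D'=\{\tilde u_{a'}\le u'_{a'}\}$. Both $D\setminus D'$ and $D'\setminus D$ have positive probability.

If the tail is common, keep it in $\tilde X$, and omit the two heads exactly on $D$ and $D'$. If the head is common, keep it out of $\tilde X$, and include the two tails exactly on $D$ and $D'$. In a nested plan with the same profile, one of the two cut events contains the other. So they cannot be $D$ and $D'$.

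*No common endpoint.* Let $D,D'$ be the events that the arcs take their smallest values, with probabilities $p,p'\in(0,1)$. Keep the head of $a$ out of $\tilde X$, and include its tail exactly on $D$. For $a'$, either do the same with $D'$, or keep its tail in $\tilde X$ and omit its head exactly on $D'$.

By (2.2), nested plans with these two profiles cut both arcs with probabilities $\min\{p,p'\}$ and $(p+p'-1)^+$, respectively. These numbers differ, so at least one is not $\Pr(D\cap D')$. Use the corresponding profile.

This settles regions with two arcs. In a larger region, fix a conflicting pair, and extend the profile just found by zeros. Multiply the capacities of all other arcs by $\eta>0$. Plans with this profile restrict to plans for the pair. Conversely, plans for the pair extend by drawing the other capacities from their conditional distribution. Both operations preserve nestedness and change the cost by $O(\eta)$. So the strict inequality survives for small rational $\eta$. ∎

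*Remark 4.2.* The assumption that regions are arc-disjoint cannot simply be dropped. Take a directed path of three arcs whose capacities are positive multiples of one fair coin. Its outer arcs conflict, so for suitable multiples this region is hard. Yet its distribution is determined by those of its two overlapping pairs of consecutive arcs, and each pair is nestable. △

### 4.3 Lower Bounds on Dependence at a Node

*Proof of Theorem 1.3.* Consider a hub with center $h$, and let $p_e=\Pr(E_e)$. For a profile $\pi$, consider the program

$$\begin{aligned}\min_{\alpha,\beta}\quad&\sum_{a=(h,j)}\sum_k\Delta_{a,k}(\alpha_{a,k}-\pi_j)^++\sum_{a=(i,h)}\sum_k\Delta_{a,k}(\beta_{a,k}-1+\pi_i)^+\\ \text{s.t.}\quad&\alpha_e+\beta_e=p_e,\quad0\le\alpha_e\le\pi_h,\quad0\le\beta_e\le1-\pi_h&&\text{for all }e,\\&\alpha_{a,k}\text{ and }\beta_{a,k}\text{ are nonincreasing in }k&&\text{for all }a,\\&\sum_Jc_J\Big(\min_{e\in J}\alpha_e+\min_{e\in J}\beta_e\Big)\ge\sigma&&\text{for each constraint (1.3).}\end{aligned}\tag{Hub}$$

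Given any plan with profile $\pi$, set $\alpha_e=\Pr(E_e,\ h\in\tilde X)$ and $\beta_e=\Pr(E_e,\ h\notin\tilde X)$. These values are feasible, because the probability of an intersection is at most that of each of its events. For $a=(h,j)$, the probability that $E_{a,k}$ occurs and $a$ is cut is at least $(\alpha_{a,k}-\pi_j)^+$. For $a=(i,h)$, it is at least $(\beta_{a,k}-1+\pi_i)^+$. So the value of (Hub) is at most $g_B(\pi)$.

Conversely, given feasible $\alpha,\beta$, let $\tilde X$ be the set (2.2) and define

$$E_e=\{\tau<\alpha_e\}\cup\{\tau\ge1-\beta_e\},\qquad\tilde u_a=\sum_k\Delta_{a,k}\mathbb 1_{E_{a,k}}. \tag{4.1}$$

The first interval lies in $[0,\pi_h)$ and the second lies in $[\pi_h,1)$. The events $E_{a,k}$ decrease with $k$ and have probabilities $p_{a,k}$, so the marginals are correct. Also,

$$\Pr\Big(\bigcap_{e\in J}E_e\Big)=\min_{e\in J}\alpha_e+\min_{e\in J}\beta_e,$$

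so (1.3) holds. An arc $(h,j)$ is cut when $\pi_j\le\tau<\pi_h$, and an arc $(i,h)$ is cut when $\pi_h\le\tau<\pi_i$. The cost of this nested plan is therefore exactly the objective of (Hub). Hence the value of (Hub) is at least $q_B(\pi)$. Since $g_B\le q_B$, all three values are equal, and the hub is nestable.

Now substitute (Hub) for each $q_B$ in (2.5). With one auxiliary variable for each positive part and each minimum, we obtain a polynomial-size linear program in $\pi,\alpha,\beta$ jointly. Its value is $W$. Apply (4.1) to an optimal solution, using the same $\tau$ in every hub. This gives a member of $\Gamma$ with polynomially many atoms. By (2.1) and (2.5), it is a worst-case coupling. ∎

*Remark 4.3.* Nestability of an arbitrary rational region is decidable. For each ordering of the ports, the plans whose profiles respect that ordering form a polytope. On it, the distribution (2.2) is affine in the profile, so $q_B(\text{profile})-\mathrm{cost}$ is convex. The region is nestable exactly when this function is nonpositive at every vertex of each of these polytopes. We do not claim a polynomial-time test for general regions. The algorithm of Theorem 1.1(a) takes nestability as a hypothesis. △
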